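\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf Extreme values of the mass distribution associated with a quasi-copula whose negative set is a union of $k$ boxes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\smallskip

\begin{center}{\bf Abstract}\end{center}

\noindent
\'Ubeda-Flores conjectured that an $n$-quasi-copula gives every box a mass of at least $-(n-1)^2/(2n-1)$. This is known to be false. We prove that the conjecture, including its equality case, is true when the negative set of the mass distribution is a single box. When the negative set is a union of $k$ possibly overlapping boxes, we show that both extreme masses have exact order $n^k$ for fixed $k\ge2$, and size $\exp(\Theta(\sqrt{n\log k}))$ for large $n$ and $n^{\gamma}\le k\le 2^n$, where $\gamma>3/2$ is fixed.
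\bigskip

\section{Introduction}

Quasi-copulas go back to the work of Alsina, Nelsen and Schweizer \cite{ANS} on operations on distribution functions; see \cite{Guide} for a survey. For $n\ge2$, an {\it $n$-quasi-copula} is, following \cite{CT}, a function $Q\colon[0,1]^n\to[0,1]$ with these properties:
\begin{enumerate}
\item $Q(u)=0$ if some coordinate of $u$ is $0$, and $Q(u)=u_i$ if $u_j=1$ for all $j\ne i$;
\item $Q$ is nondecreasing in every variable;
\item $|Q(u)-Q(u')|\le\sum_i|u_i-u_i'|$ for all $u,u'\in[0,1]^n$.
\end{enumerate}

A {\it box} is a set $B=\prod_i[a_i,b_i]\subseteq[0,1]^n$ with $a_i<b_i$ for all $i$. Its {\it mass} $V_Q(B)$ is the sum of the values of $Q$ at the vertices of $B$, where a vertex with $j$ lower endpoints is counted with the sign $(-1)^j$. Copulas are the quasi-copulas for which every mass is nonnegative.

The range of $V_Q(B)$ is $[-1/3,1]$ for $n=2$ \cite{NQRU} and $[-4/5,1]$ for $n=3$ \cite{DDU}. \'Ubeda-Flores \cite{UF} found the range $[-9/7,2]$ for $n=4$ and conjectured that, in every dimension,
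\begin{equation}\label{eq:conj}
V_Q(B)\ge-\frac{(n-1)^2}{2n-1},\quad\text{with equality only if}\quad B=\left[\frac{n-1}{2n-1},\frac{2n-2}{2n-1}\right]^n.
\end{equation}
Bel\v sak, Omladi\v c, Vuk and Zalar \cite{BOVZ} disproved this by linear programming. Omladi\v c, Vuk and Zalar then determined the extremes in every dimension \cite{OVZ}, and also treated the subclasses defined by higher-order monotonicity \cite{OVZ2}. The unrestricted extremes grow exponentially with $n$.

The example with mass $-9/7$ in \cite{UF} has a feature that plays no part in these linear programs: its mass is negative on only one box. We ask how far the exponential bounds can be improved when the region of negative mass is simple. Call a finite union of boxes $U$ a {\it negative set} for $Q$ if
\begin{itemize}
\item $V_Q(B)\le0$ for every box $B\subseteq U$, and
\item $V_Q(B)\ge0$ for every box $B$ whose interior does not meet $U$.
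\end{itemize}
This is the meaning that the term has in the Hahn decomposition. Let $\cQ(n,k)$ be the class of $n$-quasi-copulas having a negative set which is a union of at most $k$ boxes. These boxes may overlap, and the mass need not be uniform on them. Put
$$m(n,k)=\sup\,(-V_Q(B)),\qquad M(n,k)=\sup V_Q(B),$$
where the suprema are over all $Q\in\cQ(n,k)$ and all boxes $B$. The two examples in \cite{UF} belong to $\cQ(4,1)$ and $\cQ(4,4)$. For $k\ge3^n$ we recover the unrestricted problem, since the mass of any $Q$ may be spread uniformly over each cell of the grid determined by $B$.

In Section \ref{sec:one} we prove that \eqref{eq:conj} holds, and is sharp, in $\cQ(n,1)$. In Section \ref{sec:few} we show that $m(n,k)$ and $M(n,k)$ have order $n^k$ for every fixed $k\ge2$. Section \ref{sec:many} contains the main construction: for fixed $\gamma>3/2$, large $n$ and $n^\gamma\le k\le2^n$, the logarithms of both quantities have order $\sqrt{n\log k}$. Section \ref{sec:conc} states what remains open.

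Sections \ref{sec:few} and \ref{sec:many} use ideas from the study of polynomial threshold functions, which we credit where they occur. The closest results there are those of Minsky and Papert \cite{MP} and of Beigel \cite{Beigel}; see also \cite{BT}. Beigel found a union of $O(n)$ subcubes of $\{0,1\}^n$ for which every sign-representing integer polynomial of degree $d$ has weight $\exp(\Omega(n/d^2))$. In that bound the degree and the logarithm of the weight balance at $n^{1/3}$. To reach $\sqrt{n\log k}$ we use every coordinate at many levels of a grid, and gain a power of $k$ at each stage.

\section{The mass distribution with one negative box}\label{sec:one}

We first fix the notation for grids which is used throughout. Divide the $i$th axis into finitely many intervals, and number them {\it from right to left} by a set $X_i$ of consecutive integers. The cells of the grid are indexed by $X=\prod_iX_i$. The {\it array} of a quasi-copula $Q$ is the signed measure $\mu$ on $X$ for which $\mu(v)$ is the mass of the cell $v$. A set of the form $\{v\in X:v\ge x\}$, with the coordinatewise order, is an {\it orthant}. The $\mu$-measure of an orthant is a value of $Q$, and $\mu\{v_i=t\}$ is the length of the interval $t$ of the $i$th axis. Properties 1--3 give
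\begin{equation}\label{eq:array}
\mu(X)=1,\qquad 0\le\mu\{v_i=t,\ v_j\ge x_j\text{ for all }j\ne i\}\le\mu\{v_i=t\}
\end{equation}
for all $i$, all $t\in X_i$ and all $x\in X$.

Conversely, suppose that $\mu$ satisfies \eqref{eq:array} and that all the numbers $\mu\{v_i=t\}$ are positive. Use them as the lengths of the intervals, spread the mass $\mu(v)$ uniformly on the cell $v$, and let $Q(u)$ be the mass of $\prod_i[0,u_i]$. Property 1 is clear. Inside a cell, $\partial Q/\partial u_i$ is a convex combination of $0$ and of quotients of the middle term by the right-hand term in \eqref{eq:array}. It therefore lies in $[0,1]$, and $Q$ is a quasi-copula with array $\mu$.

A {\it discrete box} is a product of intervals of integers. If $\mu\le0$ on a union $U$ of at most $k$ discrete boxes and $\mu\ge0$ outside $U$, then the quasi-copula just constructed belongs to $\cQ(n,k)$. In the other direction, take $Q\in\cQ(n,k)$ and a box $B$, and use a grid containing the vertices of $B$ and of the boxes of the negative set. Then the array of $Q$ has this sign pattern, and
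\begin{equation}\label{eq:hahn}
\mu(U)\le V_Q(B)\le\mu(X\setminus U)=1-\mu(U).
\end{equation}

\begin{theorem}\label{th:one}
Let $n\ge2$. Then \eqref{eq:conj} holds for every $Q\in\cQ(n,1)$ and every box $B$.
\end{theorem}

\begin{proof}
We first prove \eqref{eq:conj} for a box $B=\prod_i[a_i,b_i]$ with the following property:
\begin{equation}\label{eq:outside}
V_Q(B')\ge0\quad\text{for every box $B'$ whose interior does not meet $B$.}
\end{equation}
Give the intervals $[b_i,1]$, $[a_i,b_i]$, $[0,a_i]$ the numbers $-1,0,1$; degenerate cells have mass $0$. Then $\mu(v)\ge0$ for $v\ne0$. Put $N=-\mu(0)=-V_Q(B)$ and $P=\mu\{v\ge0,\ v\ne0\}$. Let $z(v)$ be the number of zero coordinates of $v$, and $y(v)$ the number of nonpositive ones.

By \eqref{eq:array}, $\mu\{v_i=0,\ v\ge0\}\ge0$. Summing over $i$ gives
\begin{equation}\label{eq:first}
nN\le\sum_{v\ge0,\ v\ne0}z(v)\mu(v)\le(n-1)P.
\end{equation}
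Again by \eqref{eq:array}, $\mu\{v_i=0,\ v_j=1\}\le\mu\{v_i=0\}$ for $i\ne j$, that is, $\mu\{v_i=0,\ v_j\le0\}\ge0$. We sum over the ordered pairs $(i,j)$, so that $v$ is counted $z(v)(y(v)-1)$ times. For $v\ge0$, $v\neq0$, this number is at most $(n-1)(n-2)$. For the points with a negative coordinate, whose total mass is $1+N-P$, it is at most $(n-1)^2$. Hence
\begin{equation}\label{eq:second}
n(n-1)N\le(n-1)(n-2)P+(n-1)^2(1+N-P),
\end{equation}
which simplifies to $N+P\le n-1$. Together with \eqref{eq:first}, this gives $N\le(n-1)^2/(2n-1)$.

If equality holds, then every inequality used in \eqref{eq:first} and \eqref{eq:second} is an equality. In particular $z(v)=n-1$ whenever $\mu(v)>0$, so $\mu$ is supported by $0$ and the unit vectors $\pm e_j$. Thus $\mu(e_j)=\mu\{v_j=1\}=a_j$. The equalities $\mu\{v_i=0,\ v\ge0\}=0$ read $\sum_{j\ne i}a_j=N$, whence $a_j=(n-1)/(2n-1)$ for all $j$. The equalities $\mu\{v_i=0,\ v_j=1\}=\mu\{v_i=0\}$ read $a_j=b_i-a_i$. So $B$ is the box in \eqref{eq:conj}.

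Now let $B$ be arbitrary. We may assume that the negative set of $Q$ is a box $R$, since there is nothing to prove if it is empty. As $R$ satisfies \eqref{eq:outside}, we get from \eqref{eq:hahn} that $V_Q(B)\ge V_Q(R)\ge-(n-1)^2/(2n-1)$. Suppose that equality holds throughout, and let $B'$ be a box whose interior does not meet $B$. On a grid containing the vertices of $R$, $B$ and $B'$ we see that $V_Q(B)+V_Q(B')\ge V_Q(R)=V_Q(B)$. Hence $B$ satisfies \eqref{eq:outside}, and the first part identifies it.
\end{proof}

The next example shows that $m(n,1)=(n-1)^2/(2n-1)$. For $n=4$ it is \cite[Example 1]{UF}.

\begin{example}
On $X=\{-1,0,1\}^n$, let
$$\mu(0)=-\frac{(n-1)^2}{2n-1},\qquad \mu(e_j)=\frac{n-1}{2n-1},\qquad \mu(-e_j)=\frac1{2n-1}\qquad(1\le j\le n),$$
and let $\mu$ vanish elsewhere. The total mass is $1$, and \eqref{eq:array} is obvious for $t=\pm1$. For $t=0$, the middle term of \eqref{eq:array} is $0$ if at least two of the $x_j$, $j\ne i$, equal $1$. It is $(n-1)/(2n-1)$ if exactly one does, and $\#\{j\ne i:x_j=-1\}/(2n-1)$ if none does. In particular $\mu\{v_i=0\}=(n-1)/(2n-1)$, and \eqref{eq:array} holds. The resulting quasi-copula belongs to $\cQ(n,1)$ and attains equality in \eqref{eq:conj}.
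\end{example}

\section{The mass distribution with few negative boxes}\label{sec:few}

Each further box raises the order of the extremes by a factor $n$.

\begin{theorem}\label{th:few}
For all $n\ge2$ and $k\ge1$, both $m(n,k)$ and $M(n,k)$ are at most $(n+2)^k$. If $k\ge2$ and $n\ge64k^3$, then both are at least
$$\frac13\left(\frac{n}{64k^3}\right)^k.$$
\end{theorem}

\begin{proof}
{\it Upper bound.} Let $\mu$ and $U$ be as in \eqref{eq:hahn}. For a function $g$ on $X$, let $\|g\|_*$ be the least sum of the absolute values of the coefficients in a representation of $g$ as a linear combination of indicators of orthants. Orthants have measure in $[0,1]$ and are closed under intersection. Therefore
\begin{equation}\label{eq:norm}
\Big|\int g\,d\mu\Big|\le\|g\|_*,\qquad\|gg'\|_*\le\|g\|_*\|g'\|_*.
\end{equation}
For each of the discrete boxes $R=\prod_i\{p_i,\ldots,q_i\}$ which make up $U$, put
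\begin{equation}\label{eq:Ls}
L_R(v)=\one[v\ge p],\qquad s_R(v)=\sum_{i=1}^n\one[v_i>q_i].
\end{equation}
Then $\|L_R\|_*\le1$ and $\|s_R\|_*\le n$, and $v\in R$ if and only if $L_R(v)=1$ and $s_R(v)=0$. The function $g=\prod_R(1-L_R+s_R)$ vanishes on $U$ and is at least $1$ elsewhere. Hence $\mu(X\setminus U)\le\int g\,d\mu\le(n+2)^k$, and we apply \eqref{eq:hahn}.

\smallskip
{\it Lower bound.} We use the symmetrization argument of Minsky and Papert \cite{MP} in dual form. Let $X=\{0,1\}^n$, $w=\lfloor(n-2)/(k+1)\rfloor$ and $\rho=4k^2/w$. The hypotheses give $w\ge n/(2k)$, so $\rho\le8k^3/n\le1/8$. Choose disjoint sets $A_0,\ldots,A_k\subseteq\{1,\ldots,n-2\}$ of size $w$. Put $t_0=0$ and $t_j=2j-1$ for $1\le j\le k$. For $0\le t\le2k$, let $\nu_t$ be the uniform distribution on the points having exactly $(t-t_j)^2$ ones in $A_j$ for every $j$, and no other ones. Define
$$\psi=4^{-k}\sum_{t=0}^{2k}(-1)^t\binom{2k}{t}\nu_t,\qquad\Psi(S)=\psi\{v_i=1\text{ for all }i\in S\}.$$
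If $S\not\subseteq\bigcup_jA_j$, then $\Psi(S)=0$. Otherwise
$$\nu_t\{v_i=1\text{ for all }i\in S\}=\prod_{j=0}^k\binom{(t-t_j)^2}{|S\cap A_j|}\Big/\binom{w}{|S\cap A_j|}.$$
This number is at most $\rho^{|S|}$, and it is a polynomial of degree $2|S|$ in $t$. A difference of order $2k$ annihilates polynomials of smaller degree. Thus $\Psi(S)=0$ for $|S|<k$, and
\begin{equation}\label{eq:Psi}
|\Psi(S)|\le(2\rho)^k\,2^{-|S|}\quad\text{for all }S.
\end{equation}

Let $\mu_0$ be the uniform distribution on $\{v:v_{n-1}\ne v_n\}$. Put $\lambda=(2\rho)^{-k}/3$, $\mu=\mu_0+\lambda\psi$ and $F(S)=\mu\{v_i=1\text{ for all }i\in S\}$. Since $k\ge2$, we have $F(\emptyset)=1$ and $F(\{i\})=1/2$. Also $F(\{1,\ldots,n\})=0$. We claim that $F(S)\ge F(S\cup\{i\})$ for $i\notin S$. If $S$ contains $n-1$ or $n$, then $\psi$ contributes to neither side. Otherwise \eqref{eq:Psi} gives
$$F(S)-F(S\cup\{i\})\ge2^{-|S|-1}-\tfrac13\big(2^{-|S|}+2^{-|S|-1}\big)=0.$$
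It follows that $F(S\cup\{i\})$ and $F(S)-F(S\cup\{i\})$ lie in $[0,1/2]$. These are the middle terms of \eqref{eq:array}, so $\mu$ is the array of a quasi-copula.

Let $R_j$ be the discrete box of the points that vanish on $A_j\cup\{n-1,n\}$. Then $\mu_0(R_j)=0$, while $\nu_t(R_j)$ is $1$ if $t=t_j$ and $0$ otherwise. The numbers $t_1,\ldots,t_k$ are exactly the odd values of $t$. Hence $\mu\le0$ on $R_1\cup\cdots\cup R_k$ and $\mu\ge0$ elsewhere. Finally,
$$\mu(R_0)=\lambda4^{-k}=\tfrac13(8\rho)^{-k}\ge\frac13\left(\frac n{64k^3}\right)^k,\qquad\mu(R_1)=-2k\,\mu(R_0).$$
This proves both lower bounds.
\end{proof}

The boxes in this construction have to overlap. Suppose that the $k$ discrete boxes of $U$ are disjoint, and let $R=\prod_i\{p_i,\ldots,q_i\}$ be one of them. On each of the others, either $L_R=0$, or there is a fixed $i$ with $v_i>q_i$ throughout. Collect these at most $k-1$ coordinates in a set $I$, and put $g=L_R(1-s_R)\prod_{i\in I}(1-\one[v_i>q_i])$. This function equals $1$ on $R$, vanishes on $U\setminus R$, and is nonpositive outside $U$. So \eqref{eq:norm} gives $-\mu(R)\le2^{k-1}(n+1)$. For a fixed number of non-overlapping boxes, the growth in $n$ is therefore linear, as in \eqref{eq:conj}.

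\section{The mass distribution with many negative boxes}\label{sec:many}

For large $k$, the extremes grow much more slowly than $n^k$.

\begin{theorem}\label{th:many}
{\rm(a)} There is an absolute constant $C$ such that, for $n\ge2$ and $2\le k\le2^n$, both $m(n,k)$ and $M(n,k)$ are at most $\exp(C\sqrt{n\log k})$.

{\rm(b)} For every $\gamma>3/2$ there are $c_\gamma>0$ and $n_\gamma$ such that, for $n\ge n_\gamma$ and $n^\gamma\le k\le2^n$, both $m(n,k)$ and $M(n,k)$ are at least $\exp(c_\gamma\sqrt{n\log k})$.
\end{theorem}

For part (a) we add up approximations to the indicators of the boxes, as in \cite{KS}. The approximating polynomial is a version of the one in \cite{BCWZ}; see also \cite{SherAlg}. We give the details because we need the size of its coefficients.

\begin{proof}[Proof of Theorem \ref{th:many}(a)]
Let $\ell=\min(n,\lceil\log_2(8k)\rceil)$, and let $T_d$ be the Chebyshev polynomial of degree $d$. Put $d_0=\lceil\sqrt{n\ell}\,\rceil$ and, for $1\le t\le\ell$,
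$$d_t=\big\lceil\sqrt{n/t}\,\big\rceil,\qquad\alpha_t=\frac nt\Big(1-\cos\frac{\pi}{2d_t}\Big)\le\frac{\pi^2}8<2.$$
Define
$$G(x)=\frac{T_{d_0}(1+\ell/n-x)}{T_{d_0}(1+\ell/n)}\prod_{t=1}^{\ell}T_{d_t}(1-\alpha_tx).$$
Then $G(0)=1$, and $G(t/n)=0$ for $1\le t\le\ell$. For $\ell/n\le x\le1$ all the arguments in the numerator lie in $[-1,1]$, while
$$T_{d_0}(1+\ell/n)\ge\tfrac12\big(1+\sqrt{\ell/n}\big)^{d_0}\ge\tfrac12\,2^{d_0\sqrt{\ell/n}}\ge2^{\ell-1}.$$
For either value of $\ell$, it follows that $|G(t/n)|\le1/(4k)$ for $t=1,\ldots,n$.

Each argument is an affine function of $x$ whose coefficients have absolute sum at most $3$. By the recurrence $T_{d+1}(y)=2yT_d(y)-T_{d-1}(y)$, applying $T_d$ to it gives a polynomial whose coefficients have absolute sum at most $7^d$. Since $d_0+\cdots+d_\ell\le6\sqrt{n\ell}$, the corresponding sum for $G$ is at most $7^{6\sqrt{n\ell}}$.

With the notation of \eqref{eq:hahn} and \eqref{eq:Ls}, let $g=\sum_RL_R\,G(s_R/n)-1/2$. Then $g\ge1/4$ on $U$ and $g\le-1/4$ elsewhere. By \eqref{eq:norm},
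$$|V_Q(B)|\le\sum_v|\mu(v)|\le-4\int g\,d\mu\le4k\,7^{6\sqrt{n\ell}}+2.$$
As $\ell=O(\log k)$ and $\log k\le\sqrt{n\log k}$, the result follows.
\end{proof}

Part (b) rests on the following construction. We have not tried to optimize its constants.

\begin{proposition}\label{pr:main}
Let $\ell\ge1$ and $d\ge30$ be integers, and let $w=10^5d^2+1$. If $n\ge14\ell w$ and $k\ge2d\ell w\,27^\ell+1$, then both $m(n,k)$ and $M(n,k)$ are at least $2^{\ell d/2}/(14nd)$.
\end{proposition}

We work with finitely supported signed measures on vectors of nonnegative integers. We write $|\nu|$ for the pointwise absolute value of $\nu$, $\|\nu\|$ for its total variation, and $\delta$ for the unit mass at the origin, on any set of coordinates. We say that $\nu$ has {\it order} $D$ if $\int g\,d\nu=0$ whenever $g$ depends on fewer than $D$ coordinates. Every measure has order $0$. If $\nu$ and $\nu'$ have orders $D$ and $D'$, then $\nu\otimes\nu'$ has order $D+D'$. Indeed, a function of fewer than $D+D'$ coordinates involves fewer than $D$ coordinates of the first factor or fewer than $D'$ of the second.

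The building block is a variant of \v Spalek's dual polynomial \cite{Spalek}.

\begin{lemma}\label{le:block}
Let $d\ge1$, $w=10^5d^2+1$ and $\eta=10^{-4}$. There is a signed measure $\xi$ on $\{0,1\}^w$ such that $\xi(0)=0$, $\|\xi\|\le1+\eta$, and $\delta-\xi$ has order $d$.
\end{lemma}

\begin{proof}
Put $c=10^5$, $x_j=1+cj^2$ and $\lambda_j=\prod_{i\ne j}x_i/(x_i-x_j)$, where $0\le i,j\le d$. By Lagrange interpolation, $\sum_j\lambda_jp(x_j)=p(0)$ for every polynomial $p$ of degree at most $d$. Let $\xi$ spread the mass $\lambda_j$ evenly over the points with $x_j$ ones, for each $j$. The mean of a function of at most $d$ coordinates over the points with $x$ ones is a polynomial in $x$ of degree at most $d$. Hence $\delta-\xi$ has order $d$. Moreover,
$$\lambda_0=\prod_{i=1}^d\Big(1+\frac1{ci^2}\Big)\le\exp(2/c),\qquad|\lambda_j|=\frac{2\lambda_0\,(d!)^2}{x_j\,(d-j)!\,(d+j)!}\le\frac{2\lambda_0}{cj^2}\quad(j\ge1),$$
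where we used $\prod_{i\ne j}|i^2-j^2|=(d-j)!\,(d+j)!/2$ for $j\ge1$. Thus $\|\xi\|\le\lambda_0(1+4/c)\le\exp(6/c)\le1+\eta$.
\end{proof}

To prove the proposition, we place a unit mass at the origin and cancel it, up to a measure of order $\ell d$, by masses whose signs are described by few boxes. This leaves an error of size $2^{-\ell}$. We cancel the error in the same way, using the same coordinates at new levels, and repeat. After $d$ stages the error is at most $2^{-\ell d}$. This use of successive stages is a dual form of Beigel's argument \cite{Beigel}. Expanding a tensor product and discarding its terms of high order is familiar from direct product theorems \cite{SherDP}.

\begin{proof}[Proof of Proposition \ref{pr:main}]
Put $D=\ell d$, and write $\nu\equiv\nu'$ if $\nu-\nu'$ has order $D$. Take $\xi$ from Lemma \ref{le:block} and put $\zeta=\delta-\xi$. Then $\zeta$ has order $d$, $\zeta(0)=1$ and $\|\zeta\|\le3$. Since $\xi$ has total mass $1$, we have $\big\||\xi|-\xi\big\|=\|\xi\|-1\le\eta$.

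\smallskip
{\it Step 1: one stage.} We use $7\ell$ disjoint blocks of $w$ coordinates. Of these, $6\ell$ are arranged in {\it pairs} $(A_j,A_j')$, $1\le j\le3\ell$. The union $K$ of the other $\ell$ blocks is the {\it clock}; it will record the stage and a label. On the clock, let $\kappa=\delta-\zeta^{\otimes\ell}$. Then
$$\kappa(0)=0,\qquad\kappa\equiv\delta,\qquad\|\kappa\|\le3^\ell.$$
On a pair, let
$$\chi=|\xi|\otimes\delta-\delta\otimes|\xi|,\qquad\varphi=\xi\otimes\delta-\delta\otimes\xi,\qquad\theta=\chi-\varphi.$$
Then $\|\chi\|,\|\varphi\|\le3$ and $\|\theta\|\le2\eta$, and $\varphi=\delta\otimes\zeta-\zeta\otimes\delta$ has order $d$. The two terms of $\chi$ have disjoint supports, so $|\xi\otimes\delta|\le|\chi|$.

Let $\mathcal Y$ be the family of the subsets of $\{1,\ldots,3\ell\}$ with fewer than $\ell$ elements. For $1\le r\le d$ and $Y\in\mathcal Y$, choose distinct integers $h(r,Y)$ with $(r-1)8^\ell<h(r,Y)\le r8^\ell$. Consider the measures
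$$\kappa\otimes\bigotimes_{j\in Y}(\zeta\otimes\delta)\otimes\bigotimes_{j\notin Y}(\xi\otimes\delta)
\qquad\text{and}\qquad
|\kappa|\otimes\bigotimes_{j\in Y}(|\zeta|\otimes\delta)\otimes\bigotimes_{j\notin Y}\chi,$$
where the factor with index $j$ lives on the $j$th pair. In both, replace the coordinate value $1$ by $h(r,Y)$ on the clock and by $r$ on the pairs. Call the results $\tau_{r,Y}$ and $\sigma_{r,Y}$, respectively. This relabelling changes neither norms nor orders. Put $\tau_r=\sum_{Y\in\mathcal Y}\tau_{r,Y}$ and $\sigma_r=\sum_{Y\in\mathcal Y}\sigma_{r,Y}$. Since $\kappa(0)=0$, terms with different $Y$ have disjoint supports. Therefore
\begin{equation}\label{eq:dom}
|\tau_r|\le|\sigma_r|,\qquad\|\sigma_r\|\le8^\ell\,3^\ell\,3^{3\ell}=648^\ell.
\end{equation}
We claim that
\begin{equation}\label{eq:stage}
\tau_r\equiv\delta,\qquad\sigma_r\equiv\omega_r,\qquad\|\omega_r\|\le2^{-\ell},
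\end{equation}
for a measure $\omega_r$ supported by points which are at most $r$ on the pairs and at most $r8^\ell$ on the clock.

For the first relation, write the unit mass at the origin of each pair as $\zeta\otimes\delta+\xi\otimes\delta$, and expand the product over the pairs. The terms with at least $\ell$ factors $\zeta\otimes\delta$ have order $D$. The others are indexed by $\mathcal Y$. Replacing, in each of them, the factor $\delta$ on the clock by the relabelled $\kappa$ changes it by a measure of order $D$, and gives $\tau_{r,Y}$.

For the second relation, write $\chi=\varphi+\theta$ in each $\sigma_{r,Y}$ and expand. The terms with at least $\ell$ factors $\varphi$ have order $D$. Let $\omega_r$ be the sum of the others, over all $Y$. There are at most $3^{3\ell}$ of them. Each has fewer than $\ell$ factors $|\zeta|\otimes\delta$ and fewer than $\ell$ factors $\varphi$, and hence more than $\ell$ factors $\theta$. Thus
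$$\|\omega_r\|\le3^{3\ell}\cdot3^\ell\,3^\ell\,3^\ell\,(2\eta)^\ell=(1458\,\eta)^\ell\le2^{-\ell},$$
which proves \eqref{eq:stage}.

\smallskip
{\it Step 2: joining the stages.} Let $\nu*\nu'$ be the image of $\nu\otimes\nu'$ under the coordinatewise maximum $(x,y)\mapsto x\vee y$. This operation is bilinear, with $\nu*\delta=\nu$ and $\|\nu*\nu'\|\le\|\nu\|\,\|\nu'\|$. If $g$ depends on fewer than $D$ coordinates, then so does $y\mapsto g(x\vee y)$ for each $x$. Hence $\nu'\equiv\nu''$ implies $\nu*\nu'\equiv\nu*\nu''$.

Choose $E_0=\delta$ or $E_0=-\delta$, and define
$$E_r=|E_{r-1}|*\omega_r\quad(1\le r\le d),\qquad
\psi=E_0+\sum_{r=1}^d\big(|E_{r-1}|*\sigma_r-E_{r-1}*\tau_r\big).$$
By \eqref{eq:stage}, the $r$th summand is congruent to $E_r-E_{r-1}$, and $\|E_r\|\le2^{-\ell r}$. Using also \eqref{eq:dom}, we get
\begin{equation}\label{eq:psi}
\psi\equiv E_d,\qquad\|E_d\|\le2^{-D},\qquad\|\psi\|\le1+4\cdot648^\ell\le2^{12\ell}.
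\end{equation}
The measure $\psi$ lives on $\{0,\ldots,H\}^{7\ell w}$, where $H=d\,8^\ell$. All the summands live on points with a nonzero clock, so $\psi(0)=E_0(0)=\pm1$.

\smallskip
{\it Step 3: the signs of $\psi$.} For $1\le r\le d$, $Y\in\mathcal Y$, $J\subseteq\{1,\ldots,3\ell\}\setminus Y$ and $i\in K$, let $R(r,Y,J,i)$ be the discrete box of the points $v$ such that
\begin{itemize}
\item $v_i=h(r,Y)$, and all the coordinates in $K$ are at most $h(r,Y)$;
\item for $j\in J$, all the coordinates in $A_j$ are less than $r$;
\item for $j\notin Y\cup J$, all the coordinates in $A_j'$ are less than $r$.
\end{itemize}
There are at most $d\ell w\,27^\ell$ such boxes. Let $U$ be the union of those with $|J|$ odd, together with $\{0\}$ if $E_0=-\delta$. We show that $\psi\le0$ on $U$ and $\psi\ge0$ elsewhere. This is clear at the origin.

The $r$th summand of $\psi$ is the sum, over $x$ and $y$, of the masses
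$$|E_{r-1}(x)|\,\sigma_r(y)-E_{r-1}(x)\,\tau_r(y)$$
placed at $x\vee y$. Suppose that such a mass is not zero. By \eqref{eq:dom}, $\sigma_r(y)\ne0$ and the mass has the sign of $\sigma_r(y)$. Let $Y$ be the set with $\sigma_{r,Y}(y)\ne0$. For each $j\notin Y$, the point $y$ vanishes on one of the blocks $A_j$, $A_j'$, and takes the value $r$ somewhere on the other. Let $J$ be the set of those $j\notin Y$ for which $y$ vanishes on $A_j$. By the definition of $\chi$, the sign of $\sigma_r(y)$ is $(-1)^{|J|}$.

Since $E_{r-1}(x)\ne0$, the point $x$ is at most $r-1$ on the pairs and at most $(r-1)8^\ell$ on the clock. So the largest clock coordinate of $x\vee y$ is $h(r,Y)$, which determines $r$ and $Y$. On the pairs, $x\vee y$ reaches the value $r$ exactly where $y$ does. Consequently $x\vee y$ lies in $R(r',Y',J',i)$ for some $i$ if and only if $(r',Y',J')=(r,Y,J)$. The mass is therefore negative if $x\vee y\in U$, and positive otherwise.

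\smallskip
{\it Step 4: making all orthants small.} The relation \eqref{eq:psi} controls only the orthants that involve fewer than $D$ coordinates. For the others we use a random selection, in the manner of Krause and Pudl\'ak \cite{KP}. Replace each coordinate $v_i$ by a couple of coordinates, equal to $(v_i,0)$ or to $(0,v_i)$ with probability $1/2$ each, independently for different $i$. Let $\tilde\psi$ be the image of $\psi$ under this Markov kernel.

Taking the maximum in each couple recovers $v$ from $\tilde v$. So $\tilde\psi(\tilde v)$ is a nonnegative multiple of $\psi(v)$, and $\tilde\psi(0)=\psi(0)$. Let $\tilde U$ be the preimage of $U$ under this maximum map. Each $R(r,Y,J,i)$ imposes a positive lower bound on only one coordinate, so its preimage is a union of two discrete boxes. Hence $\tilde U$ is a union of at most $2d\ell w\,27^\ell+1\le k$ discrete boxes, with $\tilde\psi\le0$ on $\tilde U$ and $\tilde\psi\ge0$ elsewhere.

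Consider an orthant $\{\tilde v\ge\tilde x\}$. If both entries of some couple of $\tilde x$ are positive, its $\tilde\psi$-measure is $0$. Otherwise its measure is $2^{-p}\psi\{v\ge x\}$, where $x$ consists of the maxima of the couples of $\tilde x$, and $p$ is the number of positive entries of $x$. By \eqref{eq:psi}, the absolute value of this is at most $\|E_d\|$ if $p<D$, and at most $2^{-D}\|\psi\|$ if $p\ge D$. Thus
\begin{equation}\label{eq:small}
|\tilde\psi(O)|\le\varepsilon:=2^{12\ell-D}\quad\text{for every orthant }O.
\end{equation}
After appending $n-14\ell w$ coordinates equal to $0$, we may assume that $\tilde\psi$ and $\tilde U$ live on $\{0,\ldots,H\}^n$.

\smallskip
{\it Step 5: the quasi-copula.} Let $X=\{-1,\ldots,H+1\}^n$. For each $i$ and each $t\in\{0,\ldots,H\}$, add two masses to $\tilde\psi$:
\begin{itemize}
\item $2\varepsilon$ at the point with $v_i=t$ and $v_j=H+1$ for all $j\ne i$;
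\item $4\varepsilon$ at the point with $v_i=t$ and $v_j=-1$ for all $j\ne i$.
\end{itemize}
Call the result $\mu'$. The new points lie outside $\{0,\ldots,H\}^n$, so $\mu'\le0$ on $\tilde U$ and $\mu'\ge0$ elsewhere.

We check the inequalities in \eqref{eq:array} for $\mu'$. For $t=-1$ and $t=H+1$ they hold because $\mu'$ is nonnegative on $\{v_i=t\}$; this set also has positive measure. Let $0\le t\le H$. The set $\{v_i=t,\ v_j\ge x_j\text{ for all }j\ne i\}$ is the difference of two nested orthants. By \eqref{eq:small}, its $\tilde\psi$-measure lies in $[-2\varepsilon,2\varepsilon]$. It always contains the first point added for $(i,t)$. It contains the second exactly when $x_j=-1$ for all $j\ne i$, and it contains no other added point. Its $\mu'$-measure therefore lies in $[0,4\varepsilon]$, except when it is the whole of $\{v_i=t\}$, whose measure lies in $[4\varepsilon,8\varepsilon]$. The inequalities follow.

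Hence $\mu=\mu'/\mu'(X)$ is the array of a quasi-copula in $\cQ(n,k)$. Moreover,
$$0<\mu'(X)\le\varepsilon+6\varepsilon n(H+1)\le14nd\,2^{15\ell-\ell d}\le14nd\,2^{-\ell d/2}.$$
The cell with index $0$ has mass $\pm1/\mu'(X)$, with the sign that was chosen for $E_0$. This proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:many}(b)]
Put
$$\beta=\min\Big\{\frac15\Big(1-\frac3{2\gamma}\Big),\,10^{-10}\Big\},\qquad\ell=\lfloor\beta\log_2k\rfloor,\qquad d=\Big\lfloor\frac{\sqrt{n/\ell}}{1200}\Big\rfloor.$$
For large $n$ we have $\ell\ge1$, and so $\ell\ge(\beta/2)\log_2k$. Since $k\le2^n$, we have $n/\ell\ge10^{10}$ and $d\ge30$. With $w=10^5d^2+1$,
$$14\ell w\le1200^2\ell d^2\le n,\qquad2d\ell w\,27^\ell+1\le n^{3/2}\,2^{5\ell}\le k^{3/(2\gamma)+5\beta}\le k.$$
Thus Proposition \ref{pr:main} applies. As $\ell d\ge\sqrt{n\ell}/2400$ and $\log(14nd)=O(\log n)$, it gives the result for large $n$.
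\end{proof}

\section{Conclusion}\label{sec:conc}

The value conjectured in \cite{UF} is the exact minimum for quasi-copulas whose negative set is one box, and the conjectured box is the only one on which it is attained in that class. Two overlapping boxes already allow masses of order $n^2$. For a fixed $\gamma>3/2$, a negative set made of $\lceil n^\gamma\rceil$ boxes allows masses of size $\exp(\Theta(\sqrt{n\log n}))$, and no more. The exponentially large masses of the unrestricted problem cannot occur unless every negative set needs exponentially many boxes.

Theorem \ref{th:few} shows that $\log m(n,k)$ and $\log M(n,k)$ have order $k\log n$ for $2\le k\le n^{\alpha}$, where $\alpha<1/3$ is fixed and $n$ is large. We have not determined their order for $k=n^\alpha$ with $1/3\le\alpha\le3/2$. In that range, Theorems \ref{th:few} and \ref{th:many} and monotonicity in $k$ only place them between constant multiples of $n^{1/3}$ and of $\min(k\log n,\sqrt{n\log k})$. The best constants in front of $n^k$, for fixed $k\ge2$, also remain open.

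\end{document}
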